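\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cn}{\|c\|_\infty}
\newcommand{\aL}{\alpha_{\Y}L_{\Y}}

\begin{document}
\title{A Short Proof of Near Optimality of Quantized Finite Memory
Policies for POMDPs with Continuous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kara, Bayraktar and Y\"uksel bounded the loss incurred when a partially
observed Markov decision process (POMDP) is controlled from a finite window
of quantized observations. Their bound is the sum of a quantization term and
a filter stability term. We obtain both terms from one elementary inequality
for the total variation distance between two random sequences. The argument
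uses no belief MDP, no recursion for value functions and no theorem on the
comparison of channels. It also gives the best constant in the quantization
term. The printed constant turns out to be too small for some discount
factors and window lengths. We prove the printed inequality in exactly the
parameter range where it is true, and a corrected inequality for all
parameters. A short proof of the accompanying Q-learning theorem is included.
\end{abstract}

\section{Introduction}

An optimal controller for a POMDP may need its entire history of
observations. A finite model results if one quantizes the observations and
keeps only the most recent ones, and the question is how much this costs. We
begin with the earlier answers.

For finite observation sets, \cite{KY} bounds the loss of a finite window
policy by filter stability terms $L_t$. The POMDP is rewritten as an MDP whose
state consists of a predictor and a window, and errors are propagated through
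Bellman equations. This is done once for the optimal value and once for the
value of the window policy; see also \cite[Section 4]{DKY}, which gives a
Wasserstein version. Related bounds appear in \cite{SSSM} for approximate
information states, and in \cite{AES,JK} for finite models with uniformly
stable filters.

Continuous observations are treated by Kara, Bayraktar and Y\"uksel
\cite{KBY}. In notation recalled below, their main result
\cite[Theorem 6]{KBY} reads
\begin{equation}\label{printed}
E_\mu^{\hat\gamma}\big[J_\beta(\hat Z_0,\hat\gamma^N)-J^*_\beta(\hat Z_0)\big]
\le \frac{\beta}{(1-\beta)^2}\cn\aL
+\frac{2\cn}{1-\beta}\sum_{t=0}^\infty\beta^tL_t .
\end{equation}
Their proof combines the theorem of \cite{KY}, Blackwell's comparison theorem
\cite{B53} and a channel perturbation theorem from \cite{YL}. Observation
quantization has since been analyzed through perturbations of the belief
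kernel \cite{DKY2} and applied to controlled diffusions \cite{DPY}.

We compare laws of trajectories instead of value functions. This is a known
technique, often called a simulation lemma \cite{KS}. It has been used for
simplified beliefs in \cite{MS}, for short memory approximations of finite
POMDPs in \cite{GMR}, and for perturbed POMDP kernels in
\cite[Lemma E.1]{LADZ}. The idea of resampling an observation inside its bin
is taken from \cite{KBY}.

\medskip\noindent{\bf Contributions.}
We show that Lemma \ref{chain} below is the only estimate needed. Replacing
the filter by its window approximation gives the filter stability term
(Section \ref{sec:memory}). Replacing each observation by a random point of
its bin gives the quantization term (Section \ref{sec:quant}). Their sum is
Theorem \ref{main}. The hypotheses, the policy and the terms $L_t$ are those
of \cite{KBY}.

One correction cannot be avoided: \eqref{printed} is false for some $\beta$
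and $N$, because it does not account for exact observations in the initial
window. The factor $\beta$ in its first numerator has to be replaced by
$(\beta+m(1-\beta))/2$, where $m$ counts these observations. The resulting
bound implies \eqref{printed} when $\beta\ge m/(m+1)$. Section
\ref{sec:sharp} shows that the new factor is the best possible, so that
\eqref{printed} fails for every smaller $\beta$. Section \ref{sec:Q} proves
the learning result \cite[Theorem 8]{KBY}. Neither of these two sections is
needed for Theorem \ref{main}.

\subsection{Total Variation Distance between Random Sequences}

As in \cite{KBY}, we let
$\|P-P'\|_{TV}=\sup_{|f|\le1}|\int f\,dP-\int f\,dP'|$. Applying the same
stochastic kernel to $P$ and $P'$ does not increase this distance. The
following inequality is standard.

\begin{lemma}\label{chain}
Let $P$ be the law of a sequence $S_0,\dots,S_k$ in which $S_j$ is drawn from
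a kernel $\kappa_j(\cdot|S_{[0,j-1]})$, and let $P'$ be defined likewise by
kernels $\kappa_j'$. Then
\[
\|P-P'\|_{TV}\le\sum_{j=0}^k
E_P\big\|\kappa_j(\cdot|S_{[0,j-1]})-\kappa'_j(\cdot|S_{[0,j-1]})\big\|_{TV}.
\]
\end{lemma}

\begin{proof}
Let $P_j$ use $\kappa_i$ for $i<j$ and $\kappa_i'$ for $i\ge j$, so that
$P_0=P'$ and $P_{k+1}=P$. Given $|f|\le1$, integrate out the coordinates after
$j$ with the primed kernels. This leaves a function $|f_j|\le1$, and
\[
\int f\,d(P_{j+1}-P_j)
=E_P\int f_j(S_{[0,j-1]},s)\,(\kappa_j-\kappa_j')(ds|S_{[0,j-1]}).
\]
Sum over $j$.
\end{proof}

\section{The Partially Observed Model and Its Finite Approximation}
\label{sec:model}

The state space $\X$ is a Borel subset of a Euclidean space, the observation
space $\Y\subset\mathbb{R}^d$ is compact, and the action set $\U$ is finite.
We have $X_0\sim\mu$ and, conditionally on the past,
\[
Y_n\sim O(\cdot|X_n),\qquad U_n=\gamma_n(Y_{[0,n]}),\qquad
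X_{n+1}\sim\mathcal T(\cdot|X_n,U_n).
\]
A policy $\gamma=(\gamma_n)$ is a sequence of Borel maps, and $\Gamma$ is the
set of policies. Past actions are omitted from the arguments because they are
functions of past observations.

\begin{assumption}[{\cite[Assumption 4]{KBY}}]\label{ass}
The cost $c:\X\times\U\to\mathbb{R}$ is Borel and bounded. There is a
probability measure $\lambda$ on $\Y$ with $O(dy|x)=g(x,y)\lambda(dy)$ and
$|g(x,y)-g(x,y')|\le\alpha_{\Y}|y-y'|$ for all $x,y,y'$.
\end{assumption}

Partition $\Y$ into nonempty Borel bins $B_1,\dots,B_M$, and let $L_{\Y}$ be
their largest diameter. Write $\hat Y_n=i$ if $Y_n\in B_i$, and
$\hat O(i|x)=O(B_i|x)$. Let $\hat\Gamma\subset\Gamma$ consist of the policies
that depend on the observations only through their bins. Fix $N\ge0$. The
window at time $n\ge N$ is
\[
W_n=(\hat Y_{[n-N,n]},U_{[n-N,n-1]}).
\]

Fix a probability measure $\pi^*$ on $\X$. Let $b_w$ be the posterior of the
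state at the end of the window $w$, when the state at its beginning has prior
$\pi^*$. If $w$ has likelihood zero, fix $b_w$ arbitrarily. The {\em finite
MDP} of \cite{KBY} has the windows as states. Its cost at $(w,u)$ is
$\int c(x,u)\,b_w(dx)$. Its next state is obtained by drawing
\begin{equation}\label{step}
x\sim b_w,\qquad x'\sim\mathcal T(\cdot|x,u),\qquad i\sim\hat O(\cdot|x'),
\end{equation}
appending $(u,i)$ to $w$, and deleting the oldest observation and action. Let
$\phi$ be any optimal stationary policy of this MDP for the discount factor
$\beta\in(0,1)$. Thus $\phi$ is optimal from every initial state among all
history dependent policies \cite[Chapter 6]{P}.

The first window is complete at time $N$, and costs are counted from then on:
\[
C(\gamma)=\sum_{t=0}^\infty\beta^tE^\gamma_\mu\big[c(X_{N+t},U_{N+t})\big].
\]
For $\gamma\in\Gamma$, let $\gamma^N$ be the policy that follows $\gamma$
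before time $N$ and plays $U_n=\phi(W_n)$ for $n\ge N$. Finally, put
\[
z_n=P^\gamma_\mu(X_n\in\cdot\,|\hat Y_{[0,n]},U_{[0,n-1]}),\qquad
L_t=\sup_{\gamma\in\hat\Gamma}E^\gamma_\mu\|z_{N+t}-b_{W_{N+t}}\|_{TV}.
\]
This is the $L_t$ of \eqref{printed}; in \cite{KBY} the filter $z_{N+t}$ is
written as the predictor $\pi_t^-$ updated by the window $W_{N+t}$.

\section{Loss Due to Finite Memory}\label{sec:memory}

We first prove the bound of \cite{KY} for quantized observations.

\begin{prop}\label{memory}
Let $\Delta=\frac{\cn}{1-\beta}\sum_{t\ge0}\beta^tL_t$. Then
$C(\gamma^N)-C(\gamma)\le2\Delta$ for every $\gamma\in\hat\Gamma$.
\end{prop}

\begin{proof}
Under $\gamma$, the cost at time $N+t$ is a function of the sequence
\[
\hat Y_{[0,N]},\ \hat Y_{N+1},\ \dots,\ \hat Y_{N+t},\ X_{N+t}.
\]
Given the preceding terms, $\hat Y_{n+1}$ is drawn as in \eqref{step}, with
$u=U_n$ and with $z_n$ in place of $b_w$. The last term is drawn from
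$z_{N+t}$. Keep the law of the first term, and replace every $z_n$ by
$b_{W_n}$. This produces a run of the finite MDP, started at $W_N$ and
controlled by $\gamma$. Let $C'(\gamma)$ be the expected discounted cost of
that run. By Lemma \ref{chain}, the replacement moves the law of the sequence
by at most $L_0+\dots+L_t$. Hence
\[
|C(\gamma)-C'(\gamma)|\le\cn\sum_{t\ge0}\beta^t(L_0+\dots+L_t)=\Delta .
\]
The same holds for $\gamma^N\in\hat\Gamma$. The two policies agree before time
$N$. Given $\hat Y_{[0,N]}$, they act on the finite MDP from the same initial
state, $\gamma^N$ as $\phi$ and $\gamma$ as a history dependent policy. So
$C'(\gamma^N)\le C'(\gamma)$, and the claim follows.
\end{proof}

\section{Loss Due to Quantization of Observations}\label{sec:quant}

For each time $n$ and each bin $B_i$, draw a point $\xi_{n,i}\in B_i$ with law
$\lambda(\cdot|B_i)$. These points are independent of each other and of the
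randomness of the system. (A bin with $\lambda(B_i)=0$ is almost surely never
observed, and any of its points will do.) For $\gamma\in\Gamma$, let
$\gamma^\xi$ be the policy
\[
U_n=\gamma_n(\xi_{0,\hat Y_0},\dots,\xi_{n,\hat Y_n}).
\]
For every value of $\xi$, it belongs to $\hat\Gamma$.

Say that $\gamma$ {\em reads} $Y_s$ if the value of some $\gamma_n$ can change
when its argument $y_s$ alone is moved inside a bin. Let $r_n(\gamma)$ be the
number of observations among $Y_0,\dots,Y_n$ that $\gamma$ reads.

\begin{prop}\label{quant}
Under Assumption \ref{ass}, every $\gamma\in\Gamma$ satisfies
\[
|C(\gamma)-E_\xi C(\gamma^\xi)|
\le\tfrac12\cn\aL\sum_{t\ge0}\beta^t\,r_{N+t}(\gamma).
\]
\end{prop}

\begin{proof}
Given $X_s=x$ and the past, $\xi_{s,\hat Y_s}$ has the $\lambda$-density
$\bar g(x,\cdot)$ obtained by averaging $g(x,\cdot)$ over each bin. On a bin,
$g(x,\cdot)$ stays in an interval of length $\aL$. Its mean absolute deviation
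under $\lambda(\cdot|B_i)$ is at most its standard deviation, which is at most
half this length. Summing with the weights $\lambda(B_i)$ gives
\begin{equation}\label{half}
\int|g(x,y)-\bar g(x,y)|\,\lambda(dy)\le\tfrac12\aL .
\end{equation}

Let $V_s$ be the input supplied to $\gamma$ at time $s$. It is $Y_s$ when
$\gamma$ is run, and $\xi_{s,\hat Y_s}$ when $\gamma^\xi$ is run with random
$\xi$. If $\gamma$ does not read $Y_s$, record only the bin, so that
$V_s=\hat Y_s$ in both runs. The cost at time $n$ is the same function of
$X_0,V_0,\dots,X_n,V_n$ in both runs. The kernels generating this sequence
differ in at most $r_n(\gamma)$ places, where $g$ is replaced by $\bar g$. By
Lemma \ref{chain} and \eqref{half}, the expected costs at time $n$ differ by
at most $\frac12\cn\aL\,r_n(\gamma)$. Take $n=N+t$, multiply by $\beta^t$ and
sum.
\end{proof}

\section{Near Optimality of Quantized Finite Memory Policies}

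\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, let $\gamma\in\Gamma$, and let
$m\ge r_N(\gamma)+r_N(\gamma^N)$. Then
\begin{equation}\label{bound}
C(\gamma^N)-C(\gamma)\le\frac{\beta+m(1-\beta)}{2(1-\beta)^2}\cn\aL
+\frac{2\cn}{1-\beta}\sum_{t=0}^\infty\beta^tL_t .
\end{equation}
\end{theorem}

\begin{proof}
Since $\xi_{n,i}\in B_i$, we have $(\gamma^N)^\xi=(\gamma^\xi)^N$. Proposition
\ref{memory} therefore gives $C((\gamma^N)^\xi)-C(\gamma^\xi)\le2\Delta$ for
every $\xi$. Average over $\xi$, and apply Proposition \ref{quant} to $\gamma$
and to $\gamma^N$. The latter reads no observation after time $N$, so
$r_{N+t}(\gamma)+r_{N+t}(\gamma^N)\le m+t$. Finally,
$\sum_{t\ge0}\beta^t(m+t)=(\beta+m(1-\beta))/(1-\beta)^2$.
\end{proof}

Randomized policies are covered by conditioning on their randomization.

\subsection{Comparison with the Printed Statement}\label{sec:compare}

In \eqref{printed}, a policy $\hat\gamma$ acts before time $N$, and $\hat Z_0$
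consists of $\mu$ and the history at time $N$. The functions
$J_\beta(\cdot,\hat\gamma^N)$ and $J_\beta^*$ are the cost-to-go of the window
policy and the optimal cost-to-go. With finitely many actions and bounded
discounted costs, a single Borel policy is optimal from every initial
condition \cite{B65}. Hence the left side of \eqref{printed} is
\[
C(\hat\gamma^N)-\inf\{C(\gamma):\gamma\text{ agrees with }\hat\gamma
\text{ before time }N\}.
\]
Every such $\gamma$ has $\gamma^N=\hat\gamma^N$, so Theorem \ref{main} bounds
this difference.

The value of $m$ depends on how much of the initial history the competing
policies may use. In each row below they see $Y_{N+1},Y_{N+2},\dots$ exactly.
In the first three rows $\hat\gamma\in\hat\Gamma$, so $r_N(\hat\gamma^N)=0$.
In the last row $r_N(\hat\gamma^N)\le N$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{clcc}
\hline
 & Observations available at time $N$ & $m$ &
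 \eqref{bound} implies \eqref{printed} for\\
\hline
(a) & $\hat Y_{[0,N]}$ & $0$ & every $\beta$\\
(b) & $Y_N$ & $1$ & $\beta\ge\frac12$\\
(c) & $Y_{[0,N]}$ & $N+1$ & $\beta\ge\frac{N+1}{N+2}$\\
(d) & $Y_{[0,N]}$, with any $\hat\gamma\in\Gamma$ & $2N+1$ &
 $\beta\ge\frac{2N+1}{2N+2}$\\
\hline
\end{tabular}
\end{center}

The literal statement of \cite[Theorem 6]{KBY} is (c), or (d) if the initial
policy may use exact observations. The proof given there compares with (b),
that is, with the optimal cost of the POMDP restarted from the law of $X_N$.
In case (a) we obtain \eqref{printed} with its first term halved.

\subsection{Sharpness of the Quantization Term}\label{sec:sharp}

\begin{prop}\label{sharp}
For each of the cases (a)--(d), every $N$ and every $\beta$, the coefficient
of $\cn\aL$ in \eqref{bound} cannot be lowered. Consequently, \eqref{printed}
holds for all models satisfying Assumption \ref{ass} if and only if $\beta$
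lies in the range shown in the table.
\end{prop}

\begin{proof}
Let the state $X\in\{-1,1\}$ be constant in time, with $\mu=\pi^*$ uniform.
Let $\U=\{-1,0,1\}$ and $c(x,u)=-xu$. Take $\Y=\{-1,1,R\}$ with the bins
$\{-1,1\}$ and $\{R\}$. Each observation equals $X$ with probability
$p\in(0,1)$, and equals $R$ otherwise. With $\lambda(1)=\lambda(-1)=(1-p)/2$
and $\lambda(R)=p$, the density is
\[
g(x,x)=\frac{2p}{1-p},\qquad g(x,-x)=0,\qquad g(x,R)=\frac{1-p}{p}.
\]
For $R$ large enough, Assumption \ref{ass} holds with $\alpha_{\Y}=p/(1-p)$.
Since $L_{\Y}=2$, we have $\cn\aL=2p/(1-p)$.

The quantized observations are independent of $X$. Thus $b_w=\mu$, every $L_t$
is zero, and the finite MDP has zero cost. Every $\phi$ is therefore optimal.
We take the one that repeats the previous action, or $\phi=0$ if $N=0$.

In cases (a)--(c), let $\gamma$ play $0$ before time $N$. At a time $n\ge N$,
let it play $X$ if one of $Y_{N+1-m},\dots,Y_n$ has revealed $X$, and $0$
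otherwise. Then
\[
C(\gamma^N)=0,\qquad
C(\gamma)=-\sum_{t\ge0}\beta^t\big(1-(1-p)^{m+t}\big).
\]
Case (d) differs from (c) only for $N\ge1$. There we modify the policy of (c)
so that $U_{N-1}=-X$ if one of $Y_0,\dots,Y_{N-1}$ has revealed $X$. This
leaves $C(\gamma)$ unchanged and gives $C(\gamma^N)=(1-(1-p)^N)/(1-\beta)$.

The ratio $(1-(1-p)^j)/p$ lies in $[0,j]$ and tends to $j$ as $p\to0$. In all
four cases, dominated convergence gives
\[
\lim_{p\to0}\frac{C(\gamma^N)-C(\gamma)}{\cn\aL}
=\frac12\sum_{t\ge0}\beta^t(m+t)
=\frac{\beta+m(1-\beta)}{2(1-\beta)^2}.\qedhere
\]
\end{proof}

For instance, take case (c) with $N=0$, $\beta=1/4$ and $p=1/10$. The loss
above is $16/93$, while the right side of \eqref{printed} is $8/81$. Requiring
$c\ge0$ does not repair \eqref{printed}: with the cost $1-xu$ and small $p$,
the example violates it whenever $m(1-\beta)>3\beta$.

The discrepancy comes from two steps in \cite{KBY}. The proof of Theorem 4
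there charges $k$ channel errors at stage $k$, although $k+1$ observations
have been made. The proof of Theorem 6 identifies the optimal cost given the
initial history with the optimal cost in (b).

\section{Q-Learning for the Finite Model}\label{sec:Q}

We now prove the convergence assertion of \cite[Theorem 8]{KBY}, which is
deduced there from \cite{KY}. As in \cite{KY}, the point of the chosen
learning rates is that they turn the iterates into averages.

The exploration actions are drawn from a fixed law on $\U$, independently of
the past. Start from any table $Q_N$. If $n$ is the time of the $k$th
occurrence of $(W_n,U_n)=(w,u)$, set
\[
Q_{n+1}(w,u)=\frac{k}{k+1}Q_n(w,u)
+\frac1{k+1}\Big(c(X_n,u)+\beta\min_vQ_n(W_{n+1},v)\Big),
\]
and leave the other entries unchanged.

\begin{assumption}\label{explore}
Under exploration, $(X_n)$ is positive Harris recurrent with invariant law
$\pi^*$, and almost surely every pair $(w,u)$ occurs infinitely often.
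\end{assumption}

\begin{theorem}
Under Assumptions \ref{ass} and \ref{explore}, $Q_n$ converges almost surely
to the optimal Q-function $Q^*$ of the finite MDP built from $\pi^*$. In
particular, Theorem \ref{main} applies to every $\phi$ that is greedy for the
limit.
\end{theorem}

\begin{proof}
Let $A$ be a shift invariant event of the process $(X_n,\hat Y_n,U_n)$. The
map $x\mapsto P(A|X_0=x)$ is bounded and harmonic for the chain $(X_n)$, and
such functions are constant for a Harris recurrent chain
\cite[Section 17.1]{MT}. This constant is also the conditional probability of
$A$ given any initial segment of the process, so it is $0$ or $1$ by L\'evy's
zero-one law. Thus the stationary process started from $\pi^*$ is ergodic, and
invariant events have the same probability under every prior.

It follows from Assumption \ref{explore} that each pair $(w,u)$ has positive
stationary probability. Let $n_1<n_2<\cdots$ be its times of occurrence. By
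Birkhoff's theorem, almost surely under any prior,
\begin{multline}\label{avg}
\frac1k\sum_{j=1}^k\Big(c(X_{n_j},u)+\beta\min_vQ^*(W_{n_j+1},v)\Big)\\
\longrightarrow
E_{\pi^*}\Big[c(X_N,u)+\beta\min_vQ^*(W_{N+1},v)\,\Big|\,W_N=w,\ U_N=u\Big].
\end{multline}
The conditional law of $X_N$ here is $b_w$, so the limit is $Q^*(w,u)$.

After the $k$th occurrence, the entry of the table at $(w,u)$ equals
\[
\frac1{k+1}\Big[Q_N(w,u)
+\sum_{j=1}^k\Big(c(X_{n_j},u)+\beta\min_vQ_{n_j}(W_{n_j+1},v)\Big)\Big].
\]
Its $j$th summand differs from the one in \eqref{avg} by at most
$\beta\|Q_{n_j}-Q^*\|_\infty$. By induction,
$\|Q_n\|_\infty\le\max\{\|Q_N\|_\infty,\cn/(1-\beta)\}$, so
$D=\limsup_n\|Q_n-Q^*\|_\infty$ is finite. As there are finitely many pairs,
\eqref{avg} gives $D\le\beta D$. Hence $D=0$.
\end{proof}

\section{Concluding Remarks}

Truncating the memory and quantizing the observations both change some of the
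kernels that generate a trajectory, and the loss is bounded by adding up these
changes. For a fixed window, the conclusion of \cite{KBY} stands: the
quantization term is linear in $L_{\Y}$, and any estimate of $L_t$ can be
inserted in \eqref{bound}. When the competitor sees the exact initial history,
the best coefficient of $\cn\aL$ grows linearly with $N$. We have not
addressed the separate results of \cite{KBY} on quantizing the hidden state,
or its limit theorems for channel densities that are only continuous.

\end{document}
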